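\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Age of Coded Updates in Gossip Networks With Short Messages: A Logarithmic Worst-Case Price for Serving Every Node}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a gossip network with Poisson links in which each update consists of $K=k+1$ independent symbols (keys), all of which a node must recover, and each message carries $b$ symbols, headers excluded. Nodes may relay and recode whatever they hold. We ask whether one protocol can give every node, up to a constant factor, the version age that it would have if the whole network were run for its benefit. When $b\le K/2$ the answer is no: the worst-case loss over directed networks with $m$ receivers is $\Theta(\log m)$. The lower bound holds on two-hop networks, already for $K=2$, and covers nonlinear codes that mix versions and know all activation times in advance. The upper bound is attained by a layered protocol in which a node uses a common clock, the number $m$ and the rates of its own links, but not the topology. We also determine the best age of an individual node, up to absolute constants, on every network with a fixed set of subscribers in which decoding is possible. Without subscribers, it is of the order of the update rate times the $L^{\lceil K/b\rceil}$ norm of the age of uncoded gossip.
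\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{status} update is often useless until several pieces of it have been collected. This is the case for erasure-coded files and for secrets shared with a threshold scheme~\cite{shamir}. Bayram, Bastopcu, Belabbas and Ba\c{s}ar~\cite{bayramconf,bayram} studied the freshness of such updates in a gossip network, where a node needs $k+1$ keys of the same version. Their nodes forward only the keys that they obtain from the source. They close~\cite{bayram} by asking what happens when keys may be relayed: how does the age depend on the number of keys in a message, and which message structure is optimal?

We answer both questions up to absolute constants for networks with a fixed set of subscribers, the first on every network and the second in the worst case for messages that hold at most half an update. The second question involves a conflict that uncoded gossip does not have. A well-connected node wants messages to be spent on the newest versions. A poorly connected node wants one version to stay in circulation until enough of its keys arrive. We show that no coding removes this conflict, and we find its worst-case cost.

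The age of information was introduced in~\cite{kaul}, and Yates~\cite{yates} analyzed its version form in gossip networks through a recursion over sets of nodes. The subsequent literature is surveyed in~\cite{survey}. Maranzatto and Michelen~\cite{mm} identified the stationary age of a node with a first passage time, and found its order on graphs of bounded degree. In~\cite{yates,mm} an update fits in one message. Kaswan and Ulukus~\cite{kaswan} treated sliced and network-coded files on the complete graph, and introduced the periodic pausing of the source that we also use. Coding for freshness over a broadcast erasure channel is studied in~\cite{chen}.

For a single batch of data, receivers do not compete. Network coding meets the cut-set bound for multicast~\cite{acly}. Moreover, random linear coding~\cite{deb} over a large field finishes at every receiver, with high probability, at the earliest time possible for that receiver alone~\cite{hkm}. Haeupler~\cite{haeupler} bounded its completion time by the tail of the spreading time of one rumor. Our main result shows that this simultaneous optimality fails for a stream of updates.

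The closest converses are those for priority encoding~\cite{pet} and multilevel diversity coding~\cite{smdc}, in which a message that must be recoverable from any $d$ packets costs a $1/d$ share of its size in each packet. Those converses prescribe the message that each receiver decodes. Here any recent version will do, and different receivers may decode different ones. Freedom of this kind can produce large coding gains~\cite{song}, so we need a different argument.

Write $K=k+1$, let a message carry $b$ keys, and let there be $m$ receivers. We assume that every receiver can be reached by enough keys to decode. Our contributions are the following.
\begin{itemize}
\item If $b\le(1-\delta)K$, there is a directed two-hop network on which every protocol leaves some node at least $c_\delta\log m$ times older than its individual optimum (Theorem~\ref{thm:lower}).
\item On every network, one layered protocol keeps all nodes within a factor $O(\log m)$ of their individual optima. The factor does not depend on $K$, $b$, the field or the link rates (Theorem~\ref{thm:upper}).
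\item On every network, the individual optimum is given, up to absolute constants, by moments of first passage times (Theorem~\ref{thm:single}). On the homogeneous network of~\cite{bayram} with $n\ge K$ subscribers, update rate $\lambda_s$ and gossip rate $\lambda_e$, it has order $(\lambda_s/\lambda_e)(K/b+\log(Km/n))$.
\end{itemize}
Throughout, decoding means exact recovery of all $K$ symbols, headers are not counted, and links need not keep the update secret.

Sec.~\ref{sec:model} describes the model, and Sec.~\ref{sec:prelim} collects two tools. Sec.~\ref{sec:single} treats one node and Sec.~\ref{sec:all} treats all nodes at once. Sec.~\ref{sec:disc} discusses the resulting message structure, and Sec.~\ref{sec:concl} concludes.

\section{System Model and Metric}\label{sec:model}

The network is a directed graph $\vec G$ on $V=\{0,1,\dots,m\}$, where $m\ge2$. Node $0$ is the source and has no incoming edges. Edge $(i,j)$ is activated by a Poisson process of rate $\lambda_{ij}$, with $\lambda_{ij}=0$ for absent edges. Updates are generated by a Poisson counter $N_0(t)$ of rate $\lambda_s$. These processes are independent.

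Version $\ell\ge1$ is a uniform vector $W_\ell\in\F_q^K$, where $K=k+1\ge2$, and the versions are independent. Version $0$ is known to all nodes. For Shamir's scheme, $W_\ell$ is the coefficient vector of the sharing polynomial.

A fixed set $\cS\subseteq V\setminus\{0\}$, possibly empty, consists of \emph{subscribers}. Subscriber $i$ receives the key $\langle c_i,W_\ell\rangle$ as soon as version $\ell$ is generated. Any $\min(K,|\cS|)$ of the vectors $c_i$ are linearly independent. With no source edges, this is the full or total key subscription of~\cite{bayram}. With $\cS=\emptyset$, the source is connected as in~\cite{yates}. The network is \emph{feasible} if every receiver is reachable from the source or from $K$ subscribers, itself included. We assume feasibility unless stated otherwise.

At an activation of $(i,j)$, node $i$ sends $b\ge1$ symbols of $\F_q$ to node $j$. We put
\[
h=\lceil K/b\rceil .
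\]
Let $\omega$ consist of all update times, all activation times and any auxiliary randomness; it is independent of the vectors $W_\ell$. A \emph{protocol} makes each message an arbitrary function of $\omega$ and of the symbols that the sender has received so far. The source holds all versions generated so far. Our lower bounds therefore allow unlimited memory, coding across versions and knowledge of the future schedule. Our own protocols use only a common clock and headers containing labels and coding coefficients.

A node \emph{can decode} version $\ell$ if, for the given $\omega$, $W_\ell$ is a function of the symbols that it has received. Let $A_v(t)$ be $N_0(t)$ minus the largest version that $v$ can decode at time $t$. The version age of $v$ under protocol $\pi$ and the \emph{individual optimum} of $v$ are
\[
\Delta_v(\pi)=\limsup_{t\to\infty}\frac1t\int_0^t\E[A_v(s)]\,ds,
\qquad
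\Delta_v^*=\inf_\pi\Delta_v(\pi).
\]
The \emph{price of serving every node} is
\[
\rho(\vec G)=\inf_\pi\max_{v\ne0}\frac{\Delta_v(\pi)}{\Delta_v^*}\ \ge1 .
\]
If $\cS=\emptyset$ and $b\ge K$, then $\rho(\vec G)=1$. Indeed, forwarding the freshest version gives each node the newest version that could have reached it along a time-ordered sequence of activations.

We write $\|Z\|_p=(\E Z^p)^{1/p}$ and $\alpha=1-1/e$. Entropy $\Ent$ is in base $q$ and is computed with $\omega$ fixed.

\section{Preliminaries on Passage Times and Set Functions}\label{sec:prelim}

Give the edges independent exponential lengths with rates $\lambda_{ij}$. For $U\subseteq V$, let $B_U(t)$ be the set of nodes whose directed distance to $U$ is at most $t$. We write $v$ for $\{v\}$ in subscripts. By the memoryless property, $B_U(t)$ is a Markov chain with generator
\[
(\cL y)_U=\sum_{i\notin U}\lambda_{iU}\,(y_{U\cup i}-y_U),
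\qquad \lambda_{iU}=\sum_{j\in U}\lambda_{ij}.
\]
This is the operator behind the recursion of~\cite{yates}.

For $1\le p\le h$, put $r_p=K-(p-1)b\ge1$. Call $U$ \emph{$p$-complete} if it contains the source or at least $r_p$ subscribers. Define
\begin{equation}\label{eq:M}
Z_{v,p}=\inf\{t:\ B_v(t)\text{ is $p$-complete}\},
\qquad
M_v=\max_{1\le p\le h}\|Z_{v,p}\|_p .
\end{equation}
Thus $Z_{v,p}$ is the smaller of the distance $Z_v$ from the source to $v$ and the $r_p$th order statistic of the distances from the subscribers to $v$. Feasibility and $K\ge2$ give $0<M_v<\infty$. Without subscribers, $M_v=\|Z_v\|_h$.

A sum of $n$ independent exponentials of rate $\lambda$ has $p$th moment $n(n+1)\cdots(n+p-1)/\lambda^p$. Its $L^p$ norm therefore lies between $p/(e\lambda)$ and $(n+p-1)/\lambda$.

\begin{lemma}\label{lem:compare}
Let $y(t)=(y_U(t))_{U\subseteq V}$ be continuously differentiable. If $y'\le\cL y$, then $y_U(t)\le\E[y_{B_U(t)}(0)]$. The same holds with both inequalities reversed.
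\end{lemma}
\begin{proof}
The derivative of $s\mapsto e^{(t-s)\cL}y(s)$ is $e^{(t-s)\cL}(y'(s)-\cL y(s))$, and $e^{(t-s)\cL}$ has nonnegative entries. Integrate over $[0,t]$.
\end{proof}

A set function $F$ is \emph{supermodular} if $F(Q)+F(Q')\le F(Q\cup Q')+F(Q\cap Q')$, and \emph{submodular} if $-F$ is supermodular.

\begin{lemma}\label{lem:lines}
Let $F$ be supermodular on the subsets of a finite set $\Pi$, with $F(\emptyset)=0$ and $0\le F(\{x\})\le\mu$ for all $x$. If $Q_1,\dots,Q_n\subseteq\Pi$ pairwise share at most one point, then
\[
\frac1n\sum_{a=1}^nF(Q_a)\le\mu+\frac{2F(\Pi)}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
The hypotheses make $F$ nonnegative and nondecreasing. Sets $Q_a$ through a common point $x$ are otherwise disjoint. By supermodularity, the sum of $F(Q_a)-F(\{x\})$ over any such group is at most $F(\Pi)$.

While some point lies in at least $\sqrt n$ remaining sets, remove those sets. There are at most $\sqrt n$ rounds, so the removed sets contribute at most $n\mu+\sqrt n\,F(\Pi)$.

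Among the remaining sets, repeatedly replace two incomparable ones by their union and intersection. This does not decrease the sum of $F$, and it preserves the number of sets containing each point. It increases the sum of the squared cardinalities, so it ends with a chain. That chain has fewer than $\sqrt n$ nonempty members, and so contributes at most $\sqrt n\,F(\Pi)$.
\end{proof}

\section{Age Analysis for a Single Node}\label{sec:single}

We first find the individual optimum on an arbitrary network, and then evaluate it on homogeneous networks.

\subsection{Arbitrary Feasible Network}

\begin{theorem}\label{thm:single}
For all $K$, $b$ and $q$, and every receiver $v$ of a feasible network,
\[
\tfrac19\,\lambda_sM_v\le\Delta_v^*\le125\,\lambda_sM_v .
\]
\end{theorem}

By~\cite[Thm.~2]{mm}, $Z_v$ has the law of the stationary age of information of $v$ under uncoded gossip. Without subscribers, the theorem thus says that splitting an update into $h$ messages replaces the mean of this age by its $L^h$ norm.

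The upper bound uses random linear coding~\cite{deb} with a paused source~\cite{kaswan}. The \emph{scheme of period $P$} divides time into periods of length $P$. Each period is devoted to the version $W$ that is current at its start. Node $i$ maintains a subspace $Y_i\subseteq\F_q^K$ of vectors $c$ for which it knows $\langle c,W\rangle$. At the start of a period, $Y_0=\F_q^K$, a subscriber $i$ has the span of $c_i$, and every other node has $\{0\}$. At an activation of $(i,j)$, node $i$ sends the keys of $b$ independent uniform vectors of $Y_i$, and $j$ adds these vectors to $Y_j$.

The next lemma is a variant of~\cite[Thm.~4.3]{haeupler} that accounts for subscribers and loses nothing as $b$ or $q$ grows. Put $g=\max(1,h-m)$.

\begin{lemma}\label{lem:period}
On any network, feasible or not, the scheme of period $P$ gives $v$ a version age of at most $\frac52\lambda_sP$ whenever
\begin{equation}\label{eq:period}
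\sum_{p=g}^he^p\Pr(Z_{v,p}>P/6)\le\tfrac12 .
\end{equation}
\end{lemma}
\begin{proof}
Measure time from the start of a period, and let $d_U=\dim\sum_{i\in U}Y_i$. Put $\varphi(d)=e^{\lceil(K-d)/b\rceil}$ for $d<K$ and $\varphi(d)=0$ for $d\ge K$. Then $\varphi$ is nonincreasing and $\varphi(d+b)\le\varphi(d)/e$.

The dimension $d_U$ changes only when an edge from some $i\notin U$ into $U$ is activated. Modulo $\sum_{j\in U}Y_j$, the transmitted vectors are independent and uniform in a space of dimension $d_{U\cup i}-d_U$. They have the largest possible rank with probability at least $\prod_{n\ge1}(1-2^{-n})>0.288$. In that case $\varphi(d_U)$ becomes
\[
\max\{\varphi(d_U+b),\varphi(d_{U\cup i})\}\le(1-\alpha)\varphi(d_U)+\alpha\varphi(d_{U\cup i}),
\]
and otherwise it does not increase. Since $0.288\alpha>1/6$, the functions $y_U(t)=\E\varphi(d_U(6t))$ satisfy $y'\le\cL y$. Lemma~\ref{lem:compare} gives
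\[
\Pr(d_v(P)<K)\le\E\,\varphi\big(d_{B_v(P/6)}(0)\big).
\]
The variable on the right vanishes unless $B_v(P/6)$ omits the source and contains $x<K$ subscribers. It then equals $e^p$ with $p=\lceil(K-x)/b\rceil$. Here $g\le p\le h$ and $x<r_p$, so $Z_{v,p}>P/6$. By~\eqref{eq:period}, the period is successful, meaning $d_v(P)=K$, with probability at least $1/2$.

Successes are independent of one another and of $N_0$. The age is at most the number of updates since the start of the latest completed successful period, or since time $0$ if there is none. At time $s$ into a period its mean is therefore at most $\lambda_s(s+2P)$. Average over $s\in[0,P]$.
\end{proof}

The lower bound is a cut-set argument, compared with the same Markov chain.

\begin{lemma}\label{lem:cut}
If $1\le p\le h$ and $\Pr(Z_{v,p}>t_p)\ge e^{-p/2}$, then $\Delta_v^*\ge\alpha\lambda_st_p/2$.
\end{lemma}
\begin{proof}
Define counters $f_U(s,t)$ for $t\ge s$. If $U$ is $p$-complete, set $f_U=\infty$. The other counters start from $0$ at time $s$. When an edge from $i\notin U$ into $U$ is activated, update
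\[
f_U\leftarrow\min(f_U+1,\ f_{U\cup i}),
\]
simultaneously for all such $U$.

We claim that $f_U\le f_{U'}$ for $U\subseteq U'$. If this holds before an activation, then no counter decreases. If $f_U$ is updated and $i\in U'$, its new value is at most the old $f_{U\cup i}\le f_{U'}$. If $i\notin U'$, the two minima compare term by term. This proves the claim. As the update rule is monotone, we also have $f_U(s',t)\le f_U(s,t)$ for $s\le s'\le t$.

Fix a protocol, $\omega$, and a version generated at time $\tau$. For $U$ not $p$-complete, let $J_U(t)$ be the entropy of all symbols received by $U$ up to time $t\ge\tau$, given all other versions. Then
\[
J_U(t)\le r_p-1+b\,f_U(\tau,t).
\]
Indeed, $J_U(\tau)\le|U\cap\cS|\le r_p-1$. Messages within $U$ and subscriber keys of other versions add nothing. A message from $i\notin U$ adds at most $b$. If $U\cup i$ is not $p$-complete, it also leaves $J_U$ at most the previous value of $J_{U\cup i}$. The bound follows by induction.

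The hypothesis implies that $\{v\}$ is not $p$-complete. Decoding requires $J_v(t)=K$, and hence $f_v(\tau,t)\ge p$. Consequently,
\begin{equation}\label{eq:agecut}
A_v(t)\ge\big(N_0(t)-N_0(s)\big)\mathbf 1\{f_v(s,t)<p\}.
\end{equation}

Let $x_U(t)=\E f_U(0,t)$. For $U$ not $p$-complete, Jensen's inequality and the bound $\alpha\min(1,z)\le1-e^{-z}$ for $z\in[0,\infty]$ give
\[
\alpha x_U'=\alpha\sum_{i\notin U}\lambda_{iU}\,\E\min(1,f_{U\cup i}-f_U)
\le\sum_{i\notin U}\lambda_{iU}\big(1-e^{x_U-x_{U\cup i}}\big).
\]
So $y_U(t)=e^{-x_U(\alpha t)}$, which vanishes on $p$-complete sets, satisfies $y'\ge\cL y$. Lemma~\ref{lem:compare} yields $y_v(t_p)\ge\Pr(Z_{v,p}>t_p)$, that is, $x_v(\alpha t_p)\le p/2$.

Take $s=t-\alpha t_p$ in~\eqref{eq:agecut}. By Markov's inequality the indicator has mean at least $1/2$, and it is independent of $N_0$. Thus $\E A_v(t)\ge\alpha\lambda_st_p/2$ for all $t\ge\alpha t_p$.
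\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
\emph{Upper bound.} For $P\ge18eM_v$, Markov's inequality gives $e^p\Pr(Z_{v,p}>P/6)\le3^{-p}$, so~\eqref{eq:period} holds. With $P=18eM_v$, Lemma~\ref{lem:period} gives $\Delta_v^*\le45e\lambda_sM_v\le125\lambda_sM_v$.

\emph{Lower bound.} Let $p$ attain the maximum in~\eqref{eq:M}, and write $Z=Z_{v,p}$. Then $Z$ is positive and has a continuous law. Choose $t_p$ with $\Pr(Z>t_p)=e^{-p/2}$. The Markov property and the monotonicity of $B_U$ in $U$ give $\Pr(Z>nt_p)\le e^{-np/2}$. Since $Z\le t_p\sum_{n\ge0}\mathbf 1\{Z>nt_p\}$, we obtain $M_v\le t_p/(1-e^{-1/2})$. Now apply Lemma~\ref{lem:cut}, noting that $\alpha(1-e^{-1/2})/2>1/9$.
\end{proof}

\subsection{Homogeneous Networks}

\begin{corollary}\label{cor:hom}
(a) Let the receivers be fully connected with rates $\lambda_e/(m-1)$, with no source edges and with $n\ge K$ subscribers. Then, with absolute constants,
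\[
\Delta_v^*=\Theta\Big(\frac{\lambda_s}{\lambda_e}\Big(\frac Kb+\log\frac{Km}n\Big)\Big).
\]
(b) Let $\cS=\emptyset$ and $\lambda_{0j}=\lambda_e/m$ for all receivers $j$. Let the receivers form a connected $d$-regular undirected graph, with rate $\lambda_e/d$ in each direction. Let $\beta_v(t)$ count the receivers within $t$ hops of $v$. Then, with constants depending only on $d$,
\[
\Delta_v^*=\Theta(\lambda_st_v/\lambda_e),\qquad t_v=\min\{t\in\mathbb N:\ t\beta_v(t)\ge mh\}.
\]
\end{corollary}

Part (b) gives $t_v=\Theta(h+\sqrt{mh})$ on the ring and $t_v=\Theta(h+(mh)^{1/3})$ on the square torus. Its case $h=1$ is due to~\cite{mm}, whose path counting we follow.

\begin{proof}
Let $\lambda_e=1$. It suffices to estimate $M_v$.

(a) The size of $B_v$ jumps from $x$ to $x+1$ at rate $\gamma_x=x(m-x)/(m-1)\in[1,x]$. Nodes join in a uniform order that is independent of the jump times. Let $\nu\ge1$ be the number of jumps needed to contain $K$ subscribers. Its mean is $(K-1)m/n$ if $v\in\cS$ and $Km/(n+1)$ otherwise. Markov's inequality for the number of subscribers among the first $\lfloor y\rfloor$ arrivals gives $\Pr(\nu\le y)\le4yn/(Km)$.

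With $H_\nu$ the harmonic number, $\E[Z_{v,1}\mid\nu]=\sum_{x\le\nu}1/\gamma_x\in[H_\nu,2H_\nu]$. Taking $y=Km/(8n)$ gives $M_v=\Omega(\log(Km/n))$. If $h\ge2$, then $r_{h-1}\ge2$, so $Z_{v,h-1}$ is at least the first jump time and $M_v\ge(h-1)/e$. In the other direction,
\[
\E[e^{Z_{v,1}/4}\mid\nu]=\prod_{x\le\nu}\Big(1-\frac1{4\gamma_x}\Big)^{-1}\le e^{H_\nu}\le e\nu .
\]
Hence $\Pr(Z_{v,1}>t)\le(eKm/n)e^{-t/4}$, and $M_v\le\|Z_{v,1}\|_h\le4\ln(eKm/n)+4h$.

(b) Note that $t_v\ge h$. Use the shortest source edge into the $t_v$-hop neighborhood of $v$, followed by a path of at most $t_v$ edges. This gives
\[
\|Z_v\|_h\le hm/\beta_v(t_v)+d(t_v+h)\le(2d+1)t_v .
\]
For the lower bound, $\E Z_v\ge1/2$ covers the case $t_v=1$. Otherwise let $t=t_v-1$ and $\varepsilon=1/(2e)$. The expected number of $t$-edge paths among receivers that end at $v$ and have length at most $\varepsilon t$ is at most $(\varepsilon t)^t/t!\le1/2$. Independently, all source edges into the $t$-hop neighborhood are longer than $\varepsilon t$ with probability $e^{-\varepsilon t\beta_v(t)/m}\ge e^{-\varepsilon h}$. So $\Pr(Z_v>\varepsilon t)\ge e^{-\varepsilon h}/2$, and $\|Z_v\|_h\ge\varepsilon e^{-\varepsilon}t/2$.
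\end{proof}

\section{Age Analysis for All Nodes at Once}\label{sec:all}

The period used in Theorem~\ref{thm:single} depends on the node. We now give one protocol for all nodes, and then show that the order of its loss cannot be improved.

\subsection{A Layered Protocol for Arbitrary Feasible Networks}

As in layered multicast~\cite{rlm}, we run streams of different rates in parallel. \emph{Layer} $a\in\mathbb Z$ is the scheme of period $2^a$. The values $M_v$ may span arbitrarily many scales, so we cannot divide a link equally among the relevant layers. Each link instead concentrates on the layers that suit its own rate.

Let $L$ be the least positive integer with $2^L\ge3200(L+1)m^3$, so that $L=O(\log m)$. For an edge $(i,j)$, let $a_{ij}$ be the least integer with $\lambda_{ij}2^{a_{ij}}\ge g/m^2$. The \emph{layered protocol} assigns each activation of $(i,j)$ independently to layer $a\ge a_{ij}$ with probability
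\begin{equation}\label{eq:theta}
\theta_{ij}(a)=\frac{\min\{1,\ 2^{a_{ij}+L-1-a}\}}{L+1}.
\end{equation}
These probabilities sum to one.

\begin{theorem}\label{thm:upper}
For all $K$, $b$ and $q$, and every feasible network, the layered protocol $\pi$ satisfies
\[
\Delta_v(\pi)\le1400(L+1)\lambda_sM_v\le12600(L+1)\Delta_v^*
\]
at every receiver $v$.
\end{theorem}
\begin{proof}
Fix $v$. Put $M=M_v$, $t=6e^2M$ and $\kappa=3mg/M$. Choose the layer $a$ whose period $P=2^a$ lies in $[6(L+1)t,\,12(L+1)t)$. Its activations are independent Poisson processes of rates $\lambda_{ij}\theta_{ij}(a)$.

Call an edge \emph{slow} if $\lambda_{ij}P<g/m^2$. Every other edge has $a\ge a_{ij}$ and
\[
\lambda_{ij}2^{a_{ij}+L-1-a}\ge\frac{2^{L-1}g}{m^2P}\ge\frac{1600\,mg}{72e^2M}\ge\kappa .
\]
Its rate in layer $a$ is therefore at least $\min(\lambda_{ij},\kappa)/(L+1)$.

Let $Z'_p$ be the time $Z_{v,p}$ for the network with rates $\min(\lambda_{ij},\kappa)$. Let $Z''_p$ be the same time after the slow edges are also deleted. The corresponding time in layer $a$ is stochastically at most $(L+1)Z''_p$.

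We first bound the effect of capping the rates. In the original network, the nodes of $B_v(Z_{v,p})$ are joined to $v$ by a tree of shortest paths with at most $m$ edges. Give every edge of rate above $\kappa$ a new independent length of rate $\kappa$. Distances along the tree grow by at most the sum of the new lengths on it. Since $m+h\le2m+g\le3mg$,
\[
\|Z'_p\|_p\le M+(m+p)/\kappa\le2M .
\]

Next we delete the slow edges. There are at most $m^2$ of them, and $t\le P$. So all of them are longer than $t$ with probability at least $e^{-g}$. This event is independent of $\{Z''_p>t\}$, and the two together imply $Z'_p>t$. Therefore
\[
\sum_{p=g}^he^p\Pr(Z''_p>t)\le\sum_{p=g}^he^{p+g}\Big(\frac{2M}t\Big)^p\le\sum_{p\ge1}3^{-p}=\frac12 .
\]
Thus layer $a$ satisfies~\eqref{eq:period}. Lemma~\ref{lem:period} gives $\Delta_v(\pi)\le180e^2(L+1)\lambda_sM$, which implies the first inequality. The second follows from Theorem~\ref{thm:single}.
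\end{proof}

\subsection{A Two-Hop Network on Which Every Protocol Loses}

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $b\le(1-\delta)K$, and let $q$, $\lambda_s$ and $m\ge2$ be arbitrary. There is a feasible directed network $\vec G$ with $m$ receivers, no subscribers and no path of more than two edges, for which
\[
\rho(\vec G)\ge c_\delta\log m .
\]
\end{theorem}

Together with Theorem~\ref{thm:upper}, this gives our main conclusion.

\begin{corollary}\label{cor:main}
If $b\le K/2$, the supremum of $\rho(\vec G)$ over feasible networks with $m$ receivers is $\Theta(\log m)$, with absolute constants.
\end{corollary}

The network has sinks at $\Theta(\log m)$ levels of connectivity. We attach to each level a bounded potential that is monotone in the level, in the manner of Han's inequality~\cite{han}. Ordinary entropy does not serve, since messages can be independent and still combine into a decodable version. We use instead an entropy in which a whole version can be bought at half its size. We then show that a level at which sinks often decode forces the potential to increase nearby.

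\paragraph{The network}
Rescale time so that $\lambda_s=1$. Let $i_0$ be the least power of two with $i_0\ge16$ and $2^{-i_0/2}\le\delta/8$. Let $w$ be a power of two with
\begin{equation}\label{eq:w}
w\ge4i_0,\qquad \delta w^2\ge550\,i_0,
\end{equation}
and put $D=w^2$. A \emph{chain} is a sequence of subspaces
\[
\F_2^D=\Lambda_0\supset\Lambda_1\supset\dots\supset\Lambda_D=\{0\}
\]
in which $\Lambda_j$ has codimension $j$ and, whenever $w$ divides $j$, consists of the vectors whose first $j$ coordinates vanish.

There is a \emph{relay} for each $u\in\F_2^D$, fed by the source at rate $2^{-D}$. There is a \emph{sink of level $j$} for each coset $C$ of each subspace that occurs as $\Lambda_j$ in a chain. It is fed at rate $1$ by every relay in $C$. There are no other edges.

The space $\Lambda_j$ is determined by a subspace of $\F_2^w$, so it takes at most $2^D$ values. The number of receivers is thus at most $2^D+(D+1)4^D\le8^D$.

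The shortest source edge into a level-$j$ coset $C$ is exponential with rate $2^{-j}$, and one more edge leads to the sink. Hence $M_C\le h(2^j+1)$. Since $h\le2K/b$, Theorem~\ref{thm:single} gives
\begin{equation}\label{eq:bench}
\Delta_C^*\le500\,(K/b)\,2^j .
\end{equation}

\paragraph{Discounted entropy}
Fix a protocol and $\omega$. Let $I$ be a time interval, and let $W_{<I}$ denote the versions generated before $I$. For a set $S$ of activations of source edges during $I$, let $X_S$ be the messages sent at these activations. Define
\begin{equation}\label{eq:Gamma}
\Gamma_I(S)=\min_{\cA}\Big\{\Ent(X_S\mid W_{<I},W_\cA)+\frac K2|\cA|\Big\},
\end{equation}
where $\cA$ ranges over the sets of versions generated during $I$.

\begin{lemma}\label{lem:Gamma}
The function $\Gamma_I$ is submodular, and $0\le\Gamma_I(S)\le b|S|$. If $I$ is the union of consecutive intervals $I_1$ and $I_2$, and $S_1$ and $S_2$ are sets of source activations in these intervals, then
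\[
\Gamma_I(S_1\cup S_2)\ge\Gamma_{I_1}(S_1)+\Gamma_{I_2}(S_2).
\]
\end{lemma}
\begin{proof}
The expression in braces is nonnegative, and is at most $b|S|$ for $\cA=\emptyset$. It equals $\Ent(X_S,W_\cA\mid W_{<I})-K|\cA|/2$, which is submodular in the pair $(S,\cA)$. Given minimizers $\cA$ and $\cA'$ for $S$ and $S'$, use $\cA\cup\cA'$ for $S\cup S'$ and $\cA\cap\cA'$ for $S\cap S'$. This proves submodularity.

For the last claim, split $\cA$ into the sets $\cA_1$ and $\cA_2$ generated during $I_1$ and $I_2$. The variables $X_{S_1}$, $W_{<I}$ and $W_{\cA_1}$ are functions of $W_{<I_2}$, which is independent of $W_{\cA_2}$. The chain rule therefore gives
\[
\Ent(X_{S_1},X_{S_2}\mid W_{<I},W_\cA)\ge\Ent(X_{S_1}\mid W_{<I_1},W_{\cA_1})+\Ent(X_{S_2}\mid W_{<I_2},W_{\cA_2}).
\]
Add $K|\cA|/2$ and minimize.
\end{proof}

\paragraph{Cells and the potential}
Put
\[
T=\frac{\delta KD}{25\,i_0\,b},
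\]
so that $T\ge22$ by~\eqref{eq:w}. Fix a horizon $t_*$ that is a multiple of $T2^D$, and draw a uniform chain independently of $\omega$.

A \emph{cell of level $j$} is a pair $(C,I)$, where $C$ is a coset of $\Lambda_j$ and $I$ is one of the consecutive intervals of length $T2^j$ that partition $(0,t_*]$. Every level has $t_*/T$ cells. Let $S(C,I)$ be the set of activations, during $I$, of source edges into $C$. Its size is Poisson with mean $T$. The cell is \emph{successful} if, at the end of $I$, the sink $C$ can decode a version generated during $I$.

For a cell of level $j$ and $0\le i\le D-j$, define
\[
R_i=\sum_{C'}\Gamma_I(S(C',I))-\Gamma_I(S(C,I)),
\]
where $C'$ ranges over the cosets of $\Lambda_{j+i}$ in $C$. Submodularity gives $R_i\ge0$.

Let $\E_j$ denote expectation over $\omega$, the chain and a uniform cell of level $j$. Put $\Phi_j=\E_j\Gamma_I(S(C,I))\in[0,bT]$. Each interval of level $j+i$ is a union of intervals of level $j$, and the two levels have equally many cells. Summing the last claim of Lemma~\ref{lem:Gamma} over the cells of level $j+i$ gives
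\begin{equation}\label{eq:tele}
0\le\E_jR_i\le\Phi_{j+i}-\Phi_j .
\end{equation}

Call a level $j<D$ \emph{admissible} if $(j\bmod w)<w/2$. There are $D/2$ such levels. Let $\cI$ be the set of powers of two in $[i_0,w/4]$. For a cell of admissible level, let $\chi$ count the ordered pairs of distinct activations in $S(C,I)$ whose relays lie in the same coset of $\Lambda_{j+w/2}$. The following lemma is the main step.

\begin{lemma}\label{lem:key}
Fix $\omega$, an admissible level $j$, the space $\Lambda_j$ and a successful cell of level $j$. With expectations over the rest of the chain,
\[
\frac{\delta K}2\le2\,\E R_{i_0}+4\sum_{i\in\cI}2^{-i/2}\,\E R_{2i}+b\,\E\sqrt\chi .
\]
\end{lemma}
\begin{proof}
Let the cell be $(C,I)$, and write $S^*=S(C,I)$ and $\Gamma=\Gamma_I$. Fix a version $\ell$ generated during $I$ that the sink can decode at the end of $I$. Everything that the sink has received by then is a function of $X_{S^*}$ and $W_{<I}$, and so is $W_\ell$.

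\emph{Step 1: isolating version $\ell$.}
Let $\Gamma^0(S)$ be the minimum in~\eqref{eq:Gamma} over $\cA\not\ni\ell$. Let $\Gamma^1(S)$ be the minimum over $\cA\ni\ell$, less $K/2$. Both functions vanish at $\emptyset$, and both are submodular by the proof of Lemma~\ref{lem:Gamma}. Put $\eta=\Gamma^0-\Gamma^1$.

For $\cA\not\ni\ell$, the term of $\Gamma^0$ at $\cA$ exceeds the term of $\Gamma^1$ at $\cA\cup\{\ell\}$ by the mutual information of $X_S$ and $W_\ell$ given $(W_{<I},W_\cA)$. Hence
\begin{equation}\label{eq:eta}
0\le\eta(S)\le\min(K,b|S|),\qquad\eta(S^*)=K .
\end{equation}
Moreover,
\begin{equation}\label{eq:two}
\Gamma=\Gamma^1+\min(\eta,K/2)=\Gamma^0-(\eta-K/2)_+ .
\end{equation}

Let $\Pi_i$ be the set of cosets of $\Lambda_{j+i}$ in $C$. For $x\in\Pi_i$, write $S_x=S(x,I)$ and $\eta_x=\eta(S_x)$. Substitute each form of~\eqref{eq:two} into $R_i$, and use the subadditivity of $\Gamma^1$ and $\Gamma^0$. We obtain
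\begin{align}
R_i&\ge\sum_{x\in\Pi_i}\min(\eta_x,K/2)-K/2,\label{eq:R1}\\
R_i&\ge K/2-\sum_{x\in\Pi_i}(\eta_x-K/2)_+ .\label{eq:R2}
\end{align}
Their sum is $2R_i\ge\sum_x\min(\eta_x,K-\eta_x)$. If $\max_x\eta_x\ge K/2$, this gives $2R_i\ge K-\max_x\eta_x$. Otherwise~\eqref{eq:R2} gives $2R_i\ge K$. Thus, with $\mu_i=\E\max_{x\in\Pi_i}\eta_x$,
\begin{equation}\label{eq:first}
K\le\mu_{i_0}+2\,\E R_{i_0}.
\end{equation}

\emph{Step 2: passing to smaller cosets.}
We show that, for $i\in\cI$,
\begin{equation}\label{eq:double}
\mu_i\le\mu_{2i}+2\cdot2^{-i/2}\,(K+2\,\E R_{2i}).
\end{equation}
Condition on $\Lambda_{j+2i}$. For $Q\subseteq\Pi_{2i}$, put $S_Q=\bigcup_{x\in Q}S_x$ and
\[
F(Q)=\sum_{x\in Q}\Gamma^0(S_x)-\Gamma^1(S_Q).
\]
This function is supermodular, with $F(\emptyset)=0$ and $F(\{x\})=\eta_x$. Subadditivity of $\Gamma^0$ gives $F(Q)\ge\eta(S_Q)$. Since $\eta_x\le K$, we have $(\eta_x-K/2)_+\le\min(\eta_x,K/2)$. So~\eqref{eq:two} and~\eqref{eq:R1} give
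\[
F(\Pi_{2i})=R_{2i}+K/2+\sum_{x\in\Pi_{2i}}(\eta_x-K/2)_+\le K+2R_{2i}.
\]

The set $\Pi_{2i}$ is an affine space over $\Lambda_j/\Lambda_{j+2i}\cong\F_2^{2i}$. Identify this quotient with the plane $(\F_{2^i})^2$ by a uniformly random $\F_2$-linear isomorphism. The $n=2^i+1$ lines through the origin become $i$-dimensional subspaces that pairwise meet only in $0$.

Each of these subspaces is uniformly distributed. So is $\Lambda_{j+i}/\Lambda_{j+2i}$, because no multiple of $w$ lies strictly between $j$ and $j+2i$. For the $a$th subspace, choose a coset $Q_a\subseteq\Pi_{2i}$ that maximizes $\eta(S_{Q_a})$. Averaged over the isomorphism and $\Lambda_{j+2i}$, the value $\eta(S_{Q_a})$ therefore has mean $\mu_i$.

The sets $Q_a$ pairwise share at most one point. Lemma~\ref{lem:lines} gives
\[
\frac1n\sum_{a=1}^n\eta(S_{Q_a})\le\max_{x\in\Pi_{2i}}\eta_x+\frac{2(K+2R_{2i})}{\sqrt n},
\]
and taking expectations proves~\eqref{eq:double}.

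\emph{Step 3: the smallest cosets.}
Every $x\in\Pi_{w/2}$ has $|S_x|(|S_x|-1)\le\chi$, and hence $|S_x|\le1+\sqrt\chi$. By~\eqref{eq:eta}, $\mu_{w/2}\le b+b\,\E\sqrt\chi$. Sum~\eqref{eq:double} over $i\in\cI$, and use $2\sum_{i\in\cI}2^{-i/2}\le4\cdot2^{-i_0/2}\le\delta/2$. We get
\[
\mu_{i_0}\le b+b\,\E\sqrt\chi+\frac{\delta K}2+4\sum_{i\in\cI}2^{-i/2}\,\E R_{2i}.
\]
Combining this with~\eqref{eq:first} and $K-b\ge\delta K$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p_j$ be the probability that a uniform cell of level $j$ is successful. A cell of admissible level splits into $2^{w/2}$ cosets of $\Lambda_{j+w/2}$, each with a Poisson number of activations of mean $T2^{-w/2}$. Hence $\E_j\chi=T^22^{-w/2}$.

The right side of Lemma~\ref{lem:key} is nonnegative for unsuccessful cells as well. Averaging the lemma and using~\eqref{eq:tele}, we find
\[
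\frac{\delta K}2\,p_j\le2(\Phi_{j+i_0}-\Phi_j)+4\sum_{i\in\cI}2^{-i/2}(\Phi_{j+2i}-\Phi_j)+bT2^{-w/4}.
\]
The sequence $\Phi_j$ is nondecreasing and lies in $[0,bT]$, so $\sum_j(\Phi_{j+i}-\Phi_j)\le ibT$. Sum over the admissible levels. As $i_0\ge16$ and $w\ge64$,
\[
\frac{\delta K}2\sum_jp_j\le bT\Big(2i_0+8\sum_{i\in\cI}i\,2^{-i/2}+\frac{w^2}2\,2^{-w/4}\Big)\le3i_0bT=\frac{3\delta KD}{25}.
\]
Thus $\sum_jp_j<D/4$, and some admissible level $j$ has $p_j<1/2$.

Let $(C,I)$ be a uniform cell of this level, and let $I$ start at time $s$. If the cell is unsuccessful, then $A_C(t)\ge N_0(t)-N_0(s)$ throughout $I$. The time average of $N_0(t)-N_0(s)$ over $I$ has mean $|I|/2$ and variance $|I|/3$. By the Cauchy--Schwarz inequality and $|I|=T2^j\ge22$,
\[
\E_j\Big[\frac1{|I|}\int_IA_C(t)\,dt\Big]\ge\frac{|I|}4-\sqrt{\frac{|I|}3}\ge\frac{T2^j}8 .
\]
Here $C$, $I$ and $\omega$ are independent. So some sink of level $j$ has expected average age at least $T2^j/8$ over $(0,t_*]$.

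There are finitely many sinks, so one sink $C$ has this property for infinitely many horizons $t_*$. By~\eqref{eq:bench}, the protocol $\pi$ satisfies
\[
\frac{\Delta_C(\pi)}{\Delta_C^*}\ge\frac{Tb}{4000K}=\frac{\delta D}{10^5\,i_0}.
\]

Finally, given a large $m$, take the largest power of two $w$ with $8^{w^2}\le m$. Then $D>\frac1{12}\log_2m$, and~\eqref{eq:w} holds once $m$ exceeds a threshold depending only on $\delta$. Attach extra leaves to the source to obtain exactly $m$ receivers; they do not affect the argument. Below the threshold, use a star and $\rho\ge1$, and decrease $c_\delta$.
\end{proof}

\section{Discussion on the Message Structure}\label{sec:disc}

Consider first the homogeneous network of~\cite{bayram} with $n$ subscribers. Without relaying, its age under the memory scheme is at least $(\lambda_s/\lambda_e)\,k(m-1)/(n-1)$, although the messages of that scheme have no size limit. Corollary~\ref{cor:hom}(a) shows that relaying reduces the dependence on $m/n$ to a logarithm. It also shows that larger messages help until $b$ is of order $K/\log(Km/n)$, and by at most a constant factor afterwards.

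On that network all values $M_v$ have the same order. One period then serves every node within a constant factor, and only one version is in circulation at a time. The memoryless scheme of~\cite{bayram} also circulates one version at a time, but its limiting age in full subscription is $(1+\lambda_s/\lambda_e)^k-1$. The exponential growth in $k$ comes from abandoning a version whenever a new one appears.

On a general network, the price arises only when the nodes need different periods. Let $L'=1+\lceil\log_2(\max_vM_v/\min_vM_v)\rceil$. Dividing every link equally among $L'$ layers multiplies each $M_v$ by $L'$. With periods $18eL'2^a\min_vM_v$ for $0\le a<L'$, Lemma~\ref{lem:period} and Theorem~\ref{thm:single} give $\rho(\vec G)=O(L')$. The allocation~\eqref{eq:theta} limits the loss to $O(\log m)$ however large $L'$ is.

Each message of the layered protocol holds random combinations of a single version. For $b\le K/2$, Corollary~\ref{cor:main} shows that mixing versions, nonlinear coding, central coordination and advance knowledge of the schedule together improve its worst-case guarantee by at most a constant factor.

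\section{Conclusion}\label{sec:concl}

We have studied coded updates in feasible gossip networks whose nodes relay keys. The best version age of one node is determined, up to absolute constants, by moments of first passage times. When a message holds at most half an update, these optima cannot in general be approached together, and the worst-case loss is $\Theta(\log m)$. A layered protocol that does not use the topology attains this order.

Three questions remain open. Our lower bound uses a directed network with unequal link rates, and we do not know the price for uniform gossip on undirected graphs. We have not treated the randomly renewed key recipients of partial key subscription. Finally, our protocols may send a decodable set of keys over a single link, and the price may change if this is forbidden.

\begin{thebibliography}{99}
\bibitem{shamir} A.~Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, no.~11, 1979.
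\bibitem{bayramconf} E.~Bayram, M.~Bastopcu, M.-A. Belabbas, and T.~Ba\c{s}ar, ``Age of $k$-out-of-$n$ systems on a gossip network,'' arXiv:2402.11462, 2024.
\bibitem{bayram} E.~Bayram, M.~Bastopcu, M.-A. Belabbas, and T.~Ba\c{s}ar, ``Age of coded updates in gossip networks under memory and memoryless schemes,'' arXiv:2410.19696, 2024.
\bibitem{kaul} S.~Kaul, R.~D. Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{yates} R.~D. Yates, ``The age of gossip in networks,'' in \emph{Proc. IEEE ISIT}, 2021.
\bibitem{survey} P.~Kaswan, P.~Mitra, A.~Srivastava, and S.~Ulukus, ``Age of information in gossip networks: A friendly introduction and literature survey,'' arXiv:2312.16163.
\bibitem{mm} T.~J. Maranzatto and M.~Michelen, ``Age of gossip from connective properties via first passage percolation,'' arXiv:2409.12710, 2024.
\bibitem{kaswan} P.~Kaswan and S.~Ulukus, ``Timely gossiping with file slicing and network coding,'' arXiv:2202.00649, 2022.
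\bibitem{chen} X.~Chen and S.~Saeedi Bidokhti, ``Benefits of coding on age of information in broadcast networks,'' arXiv:1904.10077, 2019.
\bibitem{acly} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.
\bibitem{deb} S.~Deb, M.~M\'edard, and C.~Choute, ``Algebraic gossip: A network coding approach to optimal multiple rumor mongering,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.
\bibitem{hkm} B.~Haeupler, M.~Kim, and M.~M\'edard, ``Optimality of network coding in packet networks,'' arXiv:1102.3569, 2011.
\bibitem{haeupler} B.~Haeupler, ``Analyzing network coding gossip made easy,'' in \emph{Proc. ACM STOC}, 2011; arXiv:1010.0558.
\bibitem{pet} A.~Albanese, J.~Bl\"omer, J.~Edmonds, M.~Luby, and M.~Sudan, ``Priority encoding transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{smdc} R.~W. Yeung and Z.~Zhang, ``On symmetrical multilevel diversity coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~2, 1999.
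\bibitem{song} L.~Song and C.~Fragouli, ``Content-type coding,'' arXiv:1505.03561, 2015.
\bibitem{rlm} S.~McCanne, V.~Jacobson, and M.~Vetterli, ``Receiver-driven layered multicast,'' in \emph{Proc. ACM SIGCOMM}, 1996.
\bibitem{han} T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol.~36, 1978.
\end{thebibliography}

\end{document}
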